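# A Sharp Converse for Universal Learning with Bounded Restart Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how fast a universal controller can approach the optimal average cost when its guarantee may not depend on the order of the controlled process. The observation set $\mathbb X$ and action set $\mathbb A$ are finite, there are at least two actions, and the cost is a nonconstant function of the observation. Suppose that a controller who knows the environment can start afresh after any history at an expected total loss of at most $B$. We show that the minimax excess average cost after $T$ steps is $(1+o(1))B\log(|\mathbb X||\mathbb A|)/\log T$. This holds even for strictly positive Markov kernels, if their order may grow with $T$. With unbounded memory, one random environment forces nearly this excess on every policy at all large times, almost surely. A context tree scheme attains the bound, while the depth-limited Lempel-Ziv scheme of Farias, Moallemi, Van Roy, and Weissman misses it by an unbounded factor.**

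## I. Introduction

Universal schemes built on Lempel-Ziv parsing [3] forget the past at the start of every phrase. Phrases typically have logarithmic length, so one expects such schemes to converge no faster than $1/\log T$. Farias, Moallemi, Van Roy, and Weissman [1] gave a scheme of this kind that attains the optimal average cost for a Markov process of unknown order. They assumed a positive kernel, a unique optimal policy, and a discount factor close enough to 1, and they asked about faster variants. We show that, uniformly in the order, no scheme can beat the logarithmic rate, and we find its exact constant.

We first fix the model. In round $t$ the controller picks $A_t\in\mathbb A$, observes $X_t\in\mathbb X$, and pays $g(X_t)\in[0,g_{\max}]$. Both sets are finite, $|\mathbb A|\ge2$, and $g$ is known and nonconstant. Write $Z_t=(A_t,X_t)$, and call a finite sequence of such pairs a *string*.

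An *environment* $P$ specifies the law of $X_t$ given each $(Z^{t-1},A_t)$. A *policy* $\mu$ specifies the law of $A_t$ given $Z^{t-1}$. An environment has *order* $K$ if the law of $X_t$ is a fixed function of $(X_{t-K}^{t-1},A_{t-K+1}^t)$, starting from a fixed initial window. Up to a shift of the action index, this is the model of [1]. Define

$$\lambda^*=\inf_\mu\limsup_{T\to\infty}\mathbb E_\mu\Big[\frac1T\sum_{t=1}^Tg(X_t)\Big],\qquad \Delta_T=\frac1T\sum_{t=1}^Tg(X_t)-\lambda^*.$$

A *plan* is a map $\pi$ from strings to actions. Starting it after round $t$ means playing $A_{t+i}=\pi(Z_{t+1}^{t+i-1})$, with no regard to the earlier history. The *restart cost* of $P$ is

$$B_n(P)=\min_\pi\ \sup_{t\ge0,\ z^t}\ \mathbb E_\pi\Big[\sum_{i=1}^n\big(g(X_{t+i})-\lambda^*\big)\,\Big|\,Z^t=z^t\Big].$$

This is what a phrase of length $n$ loses even when the environment is known.

Let $b:[1,\infty)\to(0,\infty)$ be nondecreasing, with $r(u)=b(u)/u$ nonincreasing and tending to 0. Let $\mathcal C_b$ be the class of environments with $B_n(P)\le b(n)$ for all $n$. Let $\mathcal M_b\subset\mathcal C_b$ consist of those of finite order whose transition probabilities all exceed $1/(2|\mathbb X|)$. Put

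$$M=|\mathbb X||\mathbb A|,\qquad d_T=\log T/\log M.$$

Our main result is that

$$\inf_\mu\sup_{P\in\mathcal M_b}\mathbb E\Delta_T\ \sim\ \inf_\mu\sup_{P\in\mathcal C_b}\mathbb E\Delta_T\ \sim\ r(d_T).\tag{1}$$

For $b\equiv B$, the right side is $B\log M/\log T$. Thus every learner can be made to pay for one restart every $d_T$ rounds, which is the Lempel-Ziv phrase length of an incompressible action and observation sequence. The kernels that give the exact constant have order about $T$. Order $O(\log T)$ suffices to give the rate up to a constant factor.

For a fixed finite-order kernel, much faster convergence is possible [4], [5]. Those bounds depend on the number of states, which is exponential in $K$, so they do not conflict with (1). The journal version [2] of [1] removes the depth limit and weakens the assumptions, and its main theorem is again a convergence result.

Our restart condition is modeled on the one de Farias and Megiddo [6] use to define the value of an expert. Related conditions appear in the work of Ryabko and Hutter [7], who prove convergence over countable classes, and of Dong, Van Roy, and Zhou [8], who work with a given state representation.

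The closest lower bounds concern episodes of length $d$ and hide one good action string among $|\mathbb A|^d$ [9]–[11]. Upper bounds for such problems scale with the size of the tree of histories [10], which here is $M^d$. The main contribution of this paper is an environment that exhibits the full product $M^d$. Our upper bound uses the known update of Kozuno, Ménard, Munos, and Valko [12], with implicit exploration as in Neu [13].

Section II discusses Markov environments. Sections III and IV construct and analyze the hard environment, and Section V converts it to finite order. Section VI gives the matching scheme and compares it with that of [1]. Section VII lists open questions.

## II. Markov Environments

Consider a positive kernel of order $K$, and let $w$ be the state formed by the last $K$ observations and $K-1$ actions. The resulting decision process is communicating. Hence there is a function $h$ satisfying Bellman's equation [15, Chs. 8–9],

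$$\lambda^*+h(w)=\min_a\sum_xP(x|w,a)\big(g(x)+h(w')\big),\tag{2}$$

where $w'$ is the next state. A plan can act arbitrarily for $K$ rounds, after which it knows the state and can take minimizing actions. Summing (2) gives

$$B_n(P)\le Kg_{\max}+\max h-\min h.\tag{3}$$

So every positive kernel has bounded restart cost. The same argument applies whenever (2) has a solution.

All our examples use one family of observation laws. Let $\bar g$ and $v_g>0$ be the mean and variance of $g$ under the uniform law. For small $\theta\ge0$, set

$$Q_\theta(x)=\frac1{|\mathbb X|}\Big(1+\theta\,\frac{g(x)-\bar g}{v_g}\Big).$$

This law is affine in $\theta$ and has mean cost $\bar g+\theta$. We say that a round has *surcharge* $\theta$ if its observation is drawn from $Q_\theta$.

The monotonicity of $b$ and $r$ gives, for $n,u,c\ge1$,

$$r(u)\min(n,u)\le b(n),\qquad r(u)/c\le r(cu)\le r(u).\tag{4}$$

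In particular, $r(u)\ge b(1)/u$.

*Example 1:* Let $T$ be large and $K=\lceil2\log T/\log|\mathbb X|\rceil$. Draw $f:\mathbb X^K\to\mathbb A$ uniformly. Apply surcharge 0 if $A_t=f(X_{t-K}^{t-1})$, and $r(K)$ otherwise. Then $\lambda^*=\bar g$, the kernel lies in $\mathcal M_b$ by (4), and (2) holds with $h=0$ and unique minimizers.

For $K<t\le T$, the window $X_{t-K}^{t-1}$ repeats an earlier window with probability at most $T((1+o(1))/|\mathbb X|)^K=o(1)$. At a new window, any policy errs with probability at least $1/2$. Thus, for any policy, some $f$ gives $\mathbb E\Delta_T\ge(1/2-o(1))r(K)$. By (4), this is at least a constant times $r(d_T)$.

Example 1 exploits the number of observation strings, and a hidden action string exploits the number of action strings. To obtain (1), we must exploit both at once.

## III. A Hard Environment

The environment will hold a secret plan, called the key. Each entry of the key is tested at most once, on the first visit to its context. A correct action is rewarded and an incorrect one penalized, in amounts that cancel on average. The key then acts as a one-time pad, and averaged over it the observations show no sign of any test.

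A controller who knows the key pays only until it reaches contexts that have never been visited. We will show that a learner cannot push this point much beyond depth $d_T$ in $T$ rounds.

**Parameters.** Fix $\delta\in(0,1/3)$. For an integer $m\ge1/\delta$ and $\eta\in(0,1/3]$, put

$$p=\frac{1+\eta}{|\mathbb X|},\qquad \rho=\frac{1+\eta}{(1-\eta)|\mathbb A|}\le1,\qquad \beta=p\rho^{1-1/m}.$$

As $m\to\infty$ and $\eta\to0$, we have $\beta\to1/M$ and $\rho\to1/|\mathbb A|$. We may therefore fix $m$ and $\eta$ so that $\beta\le\rho$ and $\beta^{1+\delta}<1/M$. Then, for some $\omega>0$,

$$\beta^{(1+\delta)d_t}=t^{-1-\omega}\qquad(t\ge1).\tag{5}$$

Choose $\theta_0>0$ so that $(1-\eta)/|\mathbb X|\le Q_\theta(x)\le p$ for all $x$ and all $\theta\in[0,\theta_0]$. Finally, choose a positive integer $C_0$ with

$$2r(C_0)\le\theta_0,\qquad 2m\,r(C_0)\le\delta b(1),\qquad \frac{2\beta^{C_0-1}}{1-2^{-\omega}}\le\frac12.\tag{6}$$

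**Contexts.** Name two of the actions 0 and 1, and set $A_t=0$ for $t\le0$. Time $s$ is a *reset* if $A_{s-m+1}=\dots=A_s=0$. The *context* of round $t$ is $V_t=Z_{s+1}^{t-1}$, where $s$ is the last reset before $t$. Let $S_t=\{V_1,\dots,V_t\}$. This set is closed under taking prefixes, and its members have length less than $t$.

**The key.** A string $v$ is *free* if $m$ does not divide its length $|v|$. A *key* is a plan $f$ that equals 1 on all strings that are not free. A random key has independent uniform values on the free strings. A string is *on key* if each of its actions is the value of $f$ on the preceding prefix.

The *informed plan* plays 0 for $m$ rounds and then starts $f$. The forced 1's prevent any further reset, as in a prefix-synchronized code [14].

**The surcharge rule.** Given *prices* $\epsilon_t\in(0,r(C_0)]$, the surcharge $\theta_t$ is defined as follows.

1. If $|V_t|$ is a positive multiple of $m$, then $\theta_t=0$.
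2. If $V_t$ is free, on key, and not in $S_{t-1}$, then $\theta_t=0$ when $A_t=f(V_t)$, and $\theta_t=\epsilon_t|\mathbb A|/(|\mathbb A|-1)$ otherwise.
3. In all other cases, $\theta_t=\epsilon_t$.

Thus $0\le\theta_t\le2\epsilon_t\le\theta_0$. Set $\bar\theta_t=0$ in case 1 and $\bar\theta_t=\epsilon_t$ otherwise. Case 1 does not depend on the key, and it occurs in at most $T/m$ of the first $T$ rounds.

## IV. Analysis

We measure how much of the key has been used up at depths $D$ and beyond by

$$W(S,D)=\sum_{v\in S:\ v\text{ on key},\ |v|\ge D}p^{|v|}.$$

The first lemma shows that a learner gains nothing from the tests and uses up little of the key. It allows part of the key to have been revealed.

*Lemma 1:* Fix $\sigma\ge0$, a history $z^\sigma$, and the values of the key on $S_\sigma$. Let its other free values be independent and uniform. Suppose that the surcharge rule is applied after round $\sigma$ with deterministic prices. Then, for every policy and every $t>\sigma$, the following hold after averaging over the key.

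(i) Given $(Z^{t-1},A_t)$, the observation $X_t$ has law $Q_{\bar\theta_t}$.

(ii) For every real $D\ge 0$, we have $\mathbb E\,W(S_t,D)\le t\beta^{D-\sigma-1}$.

*Proof:* Fix a continuation $z^t$ of $z^\sigma$. Let $R(z^t)$ be its probability under the same policy when the surcharges are $\bar\theta_{\sigma+1},\bar\theta_{\sigma+2},\dots$. Let $U$ be the set of free strings in $S_t\setminus S_\sigma$. The two surcharges can differ only at the first occurrence of a member of $U$. Hence, given the key, the continuation has probability

$$R(z^t)\prod_{u\in U}\Lambda_u.$$

Here $\Lambda_u=1$ if $u$ is not on key. Otherwise $\Lambda_u=Q_{\theta_\tau}(x_\tau)/Q_{\epsilon_\tau}(x_\tau)$, where $\tau$ is the first round with context $u$.

The factor $\Lambda_u$ depends on the key only at $u$ and its prefixes. With the values at the proper prefixes fixed, its average over $f(u)$ is 1. This is because the surcharge in case 2 averages to $\epsilon_\tau$ and $Q_\theta$ is affine in $\theta$. Averaging over the values $f(u)$, $u\in U$, in order of decreasing length removes the factors one at a time. So the continuation has probability $R(z^t)$, which proves (i).

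Next fix a string $v$, and multiply the product by the indicator that $v$ is on key. This indicator involves the key only at proper prefixes of $v$. The same averaging therefore removes every $\Lambda_u$ for which $u$ is not such a prefix.

Let $k$ be the number of free proper prefixes of $v$ outside $S_\sigma$. At most $k$ factors remain, each at most $(1+\eta)/(1-\eta)$, and the indicator has mean at most $|\mathbb A|^{-k}$. Thus

$$\Pr(v\text{ is on key}\mid Z^t=z^t)\le\rho^k.$$

Since $k\ge|v|(1-1/m)-1-\sigma$ and $\beta\le\rho\le1$,

$$p^{|v|}\rho^k\le\beta^{|v|}\rho^{-\sigma-1}\le\beta^{|v|-\sigma-1}.$$

The set $S_t$ is determined by $Z^t$ and has at most $t$ members, so (ii) follows. ∎

The second lemma bounds what a controller pays when it knows the key.

*Lemma 2:* Fix a key and a history ending in a reset at time $s$. Suppose that $f$ is started after round $s$ and that all later prices are at most $\epsilon$. Then, for every integer $D\ge1$, the expected total surcharge in the next $n$ rounds is at most

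$$\epsilon\min\big(n,\ D+W(S_s,D)\big).$$

*Proof:* The ensuing contexts are on key and have lengths $0,1,2,\dots$. Every test in case 2 is passed. So a round is charged only if its context is empty or belongs to $S_s$, and the charge is at most $\epsilon$. At most $D$ of these rounds have a context shorter than $D$. Any given on-key string $v$ occurs as one of the contexts with probability at most $p^{|v|}$. Summing over the remaining members of $S_s$ gives the bound. ∎

We now choose prices for which both lemmas apply.

*Theorem 1:* For every $\delta\in(0,1/3)$ there are environments $P_f\in\mathcal C_b$, indexed by keys and with all transition probabilities above $1/(2|\mathbb X|)$, with the following property. For every policy, with probability 1 over the random key and the trajectory,

$$\liminf_{T\to\infty}\frac{\Delta_T}{r(d_T)}\ge1-3\delta.\tag{7}$$

*Proof:* Put $e_t=\lceil(1+\delta)d_t\rceil$ for $t\ge1$, and $e_0=0$. After round $t$, declare an *alarm* if $W(S_t,C_{t-1}+e_t)>1$. Set $C_t=C_{t-1}+t$ if there is an alarm, and $C_t=C_{t-1}$ otherwise. The environment $P_f$ applies the surcharge rule with

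$$D_t=C_t+e_t,\qquad \epsilon_{t+1}=(1-\delta)\,r(D_t+1).$$

The prices are nonincreasing. After an alarm, $D_t$ exceeds the length of every member of $S_t$. Consequently $W(S_t,D_t)\le1$ on every history.

*Restart cost.* Start the informed plan after any history. By (6), its first $m$ rounds carry total surcharge at most $\delta b(1)$. They end in a reset, say at time $s$. By Lemma 2 and (4), the next $n$ rounds carry expected surcharge at most

$$(1-\delta)\,r(D_s+1)\min(n,D_s+1)\le(1-\delta)b(n).$$

So the first $n$ rounds of the plan carry expected surcharge at most $b(n)=o(n)$. Since surcharges are nonnegative, $\lambda^*=\bar g$ and $P_f\in\mathcal C_b$ for every key.

*Number of alarms.* Let $\sigma$ be the time of the $j$th alarm, with $\sigma=0$ for $j=0$, and suppose it is finite. Condition on $\sigma$, on $Z^\sigma$, and on the key on $S_\sigma$. No other value of the key has affected a surcharge or an alarm. The other free values are therefore still independent and uniform.

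Up to the next alarm, the process agrees with the *frozen* process in which $C_t=C_\sigma$ for all $t\ge\sigma$. The frozen process has deterministic prices, so Lemma 1 applies to it. If its alarm condition holds at a time $t>\sigma$ with $2^k\le t<2^{k+1}$, then

$$W\big(S_{2^{k+1}},\ C_\sigma+(1+\delta)d_{2^k}\big)>1.$$

We have $C_\sigma\ge C_0+\sigma$. By Lemma 1(ii), Markov's inequality, (5), and (6), the conditional probability of another alarm is at most

$$\sum_{k\ge0}2^{k+1}\beta^{C_0-1}2^{-k(1+\omega)}\le\frac12.$$

Hence there are almost surely finitely many alarms.

*Average cost.* In the frozen process, Lemma 1(i) shows that $g(X_t)-\bar g-\bar\theta_t$, $t>\sigma$, are bounded martingale differences. By Azuma's inequality and the Borel-Cantelli lemma, their sum up to time $T$ is almost surely $O(T^{2/3})$. Therefore

$$\Delta_T\ge(1-1/m)\,\epsilon_T-O(T^{-1/3}).$$

Here $D_T\sim(1+\delta)d_T$ and $r(d_T)\ge b(1)/d_T$. By (4), the left side of (7) is almost surely at least $(1-\delta)^2/(1+\delta)\ge1-3\delta$ in the frozen process.

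It follows that, in the original process, the event that there are exactly $j$ alarms and (7) fails has probability 0. Summing over $j$ completes the proof. ∎

By Fubini's theorem, one environment $P_f$ satisfies (7) almost surely for every member of any given countable family of policies. For $b\equiv B$, a controller who knows this environment loses at most $B$ in expectation over any horizon. Every policy in the family loses at least $(1-3\delta-o(1))BT\log M/\log T$.

## V. Limiting the Order

The environments of Theorem 1 have unbounded memory and time-varying prices. For a given horizon, they can be replaced by positive Markov kernels. These kernels may have several optimal policies, so, as in [2], we do not impose the uniqueness assumption of [1].

*Theorem 2:* As $T\to\infty$,

$$\inf_\mu\sup_{P\in\mathcal M_b}\mathbb E\Delta_T\ge(1-o(1))\,r(d_T).$$

The policy may depend on $b$ and $T$, and kernels of order at most $2T$ suffice.

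*Proof:* Fix $\delta$, and put $D=C_0+\lceil(1+\delta)d_T\rceil$ and $\epsilon=(1-\delta)r(D+1)$. In round $t$, call a reset *recent* if it lies in $[t-T,t-1]$. If there is no recent reset, the surcharge is 0.

Otherwise, let $s$ be the last reset. Let $S$ be the set of contexts $V_u$, $u\le s$, for which the last reset before $u$ is recent. If $W(S,D)>1$, the surcharge is again 0. If not, apply the surcharge rule with price $\epsilon$ and with $S$ in place of $S_{t-1}$.

For each key, this defines a time-invariant kernel of order $T+m$. We start it from a window whose actions are all 0.

*Restart cost.* Start the informed plan from any window. Its first $m$ rounds carry surcharge at most $\delta b(1)$ and end in a reset at a time $s$. From then on, $S$ shrinks as resets cease to be recent, in a way determined by the history up to $s$.

Nothing is charged until $S$ first equals a set $S'$ with $W(S',D)\le1$. After that, a round is charged only if its context is empty or lies in $S'$. The count in Lemma 2 bounds the expected surcharge over $n$ rounds by $\epsilon\min(n,D+1)\le(1-\delta)b(n)$. Thus $\lambda^*=\bar g$ and the kernel belongs to $\mathcal M_b$.

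*Average cost.* Draw the key at random, and couple this process with that of Lemma 1 for $\sigma=0$ and constant price $\epsilon$. During the first $T$ rounds, every reset at a nonnegative time is recent. The two processes can therefore be made to agree throughout these rounds unless $W(S_T,D)>1$ in the latter. By Lemma 1(ii) and (5), this event has probability at most $T^{-\omega}$.

By Lemma 1(i), the latter process has expected total surcharge at least $\epsilon T(1-1/m)$. Since all surcharges lie in $[0,2\epsilon]$,

$$\mathbb E\Delta_T\ge\epsilon\,(1-1/m-2T^{-\omega})\ge(1-3\delta-o(1))\,r(d_T).$$

This holds on average over keys, and hence for some key. The error term does not depend on the policy, and $\delta$ is arbitrary. ∎

## VI. A Matching Scheme

Like the schemes of [1], Algorithm A descends a tree during each phrase and then updates values backward along its path. It increases the depth on a fixed schedule and uses the update of [12] in place of a dynamic programming step. It needs no discount factor and no knowledge of $b$ or $K$.

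---

**Algorithm A** A context tree scheme with scheduled depth.

For each stage $d=1,2,\dots$, set $N_d=d^6M^d$ and $\kappa=d^{-3}|\mathbb A|^{-d}$. Initialize $J(v)=0$ for all strings with $|v|\le d$. Write $J(v,a)=\sum_xJ(vax)$, where $vax$ is $v$ followed by the pair $(a,x)$. Then repeat the following $N_d$ times.

1. Start at the empty string $\varnothing$ and play $d$ rounds. At the current string $v$, choose $a$ with probability proportional to $e^{-J(v,a)}$.
2. Let $z$ be the resulting string, $q$ the product of the probabilities of the chosen actions, and $G$ the cost of the phrase divided by $dg_{\max}$. Increase $J(z)$ by $y=\kappa G/(q+\kappa)$.
3. For each proper prefix $v$ of $z$, from longest to shortest, set
$$J(v)\leftarrow-\log\Big(\frac1{|\mathbb A|}\sum_ae^{-J(v,a)}\Big).$$

---

The analysis of one stage is a standard exponential weights argument. We include it because the exponent $M^d$ must be exact. Index the phrases of stage $d$ by $c$, and define

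$$U_d=\max_{0\le n\le N_d}\ \sum_{c=1}^n\big(g_{\max}G_c-\lambda^*-r(d)\big).$$

*Lemma 3:* Uniformly over $P\in\mathcal C_b$, we have $\mathbb EU_d=O(N_d/d^3)$.

*Proof:* Suppose that an update multiplies $e^{-J(vax)}$ by $1-\xi$. It then multiplies $e^{-J(v)}$ by $1-q'\xi$, where $q'$ is the probability of choosing $a$ at $v$. By induction, one phrase multiplies $e^{-J(\varnothing)}$ by $1-q(1-e^{-y})$. Since $qy=\kappa(G-y)\le\kappa$, the value $J(\varnothing)$ increases by at least

$$q(1-e^{-y})\ge qy-qy^2/2\ge\kappa(G-2y).$$

Let $\pi$ attain the minimum defining $B_d(P)$. Let $L$ be the set of the $|\mathbb X|^d$ strings of length $d$ whose actions follow $\pi$. Iterating the inequality $J(v)\le\log|\mathbb A|+J(v,\pi(v))$ gives

$$J(\varnothing)\le|\mathbb X|^d\log|\mathbb A|+\sum_{z\in L}J(z).$$

Put $\hat G_c=G_c\,\mathrm I\{z_c\in L\}/(q_c+\kappa)$. The last two displays imply, for every $n\le N_d$,

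$$\sum_{c\le n}G_c\le\frac{|\mathbb X|^d\log|\mathbb A|}{\kappa}+2\sum_{c\le n}y_c+\sum_{c\le n}\hat G_c.\tag{8}$$

The first term on the right equals $N_d\log|\mathbb A|/d^3$.

Given the past, phrase $c$ equals $z$ with probability $q_c(z)P_c(z)$, where $P_c(z)$ is the product of the transition probabilities along $z$. For each fixed action string, $P_c(z)$ sums to 1 over observation strings. Hence $\sum_zP_c(z)=|\mathbb A|^d$, and $\mathbb Ey_c\le\kappa|\mathbb A|^d=d^{-3}$.

The conditional mean of $\hat G_c$ is at most $\sum_{z\in L}P_c(z)G(z)$, the expected normalized cost of starting $\pi$. This is at most $(\lambda^*+r(d))/g_{\max}$, and also at most 1. Since $0\le\hat G_c\le1/\kappa$, its conditional variance is at most $1/\kappa$. By Doob's inequality, the largest centered partial sum of the $\hat G_c$ has mean at most

$$2\sqrt{N_d/\kappa}=2N_d\,d^{-3/2}|\mathbb X|^{-d/2}=O(N_d/d^3).$$

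Substituting these bounds into (8) proves the lemma. ∎

*Theorem 3:* Under Algorithm A, for every $b$ as in Section I,

$$\sup_{P\in\mathcal C_b}\mathbb E\Delta_T\le(1+o(1))\,r(d_T).$$

Moreover, for each $P\in\mathcal C_b$, we have $\limsup_T\Delta_T/r(d_T)\le1$ with probability 1.

*Proof:* Let $j_t$ be the stage containing round $t$, and put $d=j_T$. Then $T=\Theta(dN_d)$, so $d\sim d_T$ and, by (4), $r(d)\sim r(d_T)$. Allowing for one incomplete phrase,

$$T\Delta_T\le\sum_{t\le T}r(j_t)+\sum_{j\le d}jU_j+dg_{\max}.$$

Since $r(j)\le r(d)d/j$ for $j\le d$, the first sum is at most

$$r(d)\Big(T+\sum_{j<d}(d-j)N_j\Big)=Tr(d)\big(1+O(1/d)\big).$$

By Lemma 3, the second sum has mean $O(T/d^3)$. The lemma also gives $\sum_j\mathbb E[jU_j/N_j]<\infty$. As $U_j\ge0$, almost surely $jU_j=o(N_j)$, and the second sum is $o(N_d)=o(T/d)$. Both claims now follow from $r(d)\ge b(1)/d$. ∎

Theorems 2 and 3 together prove (1). By (3), Algorithm A has excess cost at most $O(1/\log T)$ on every finite-order kernel for which (2) has a solution, whether or not it is positive.

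We finish by showing that Algorithm 2 of [1] is slower than this. In that algorithm, a context of length $\ell$ consists of $\ell$ observations and $\ell-1$ actions, and has $M$ children. Call the interval during which its depth limit equals $d$ *period* $d$. We use the following features.

- A phrase in period $d$ ends at a context of length at most $d+1$, where the action is uniformly random.
- At each earlier context, the algorithm explores with probability $\gamma_e$, where $e$ counts previous visits. Otherwise it takes a greedy action.
- Estimates change only between periods. With ties broken by a fixed rule, each context thus has one greedy action per period.
- Period $d$ ends only when every context of length $d$ has been visited.

*Theorem 4:* Let $P$ be a positive finite-order kernel such that, in each state, some action fails to attain the minimum in (2). If $\gamma_e\to0$ and ties are broken by a fixed rule, then under Algorithm 2 of [1],

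$$(\log T)\,\mathbb E\Delta_T\to\infty.$$

*Proof:* Let $d\ge6$, and suppose that period $d$ ends. There is a context of length $d$ whose odd-numbered actions differ from the greedy actions of period $d-1$, and whose even-numbered actions differ from those of period $d$. It can only have been visited in these two periods. So some phrase in them explores at least $\lfloor(d-1)/2\rfloor\ge d/3$ times.

Throughout both periods, all contexts of length $d-2$ have already been visited. A context of length $\ell\le d-2$ therefore has at least $M^{d-2-\ell}$ previous visits. Given $\zeta\in(0,1)$, there is thus a $k$, independent of $d$, such that the exploration probability is at most $\zeta$ at all lengths up to $d-k$. Given the past, a phrase in these periods explores at least $d/3$ times with probability at most $2^d\zeta^{d/3-k}$.

Fix an integer $C\ge2$, and choose $\zeta$ with $2C\zeta^{1/3}<1$. Apply the union bound to the first $C^d$ phrases of the two periods, and then the Borel-Cantelli lemma. Almost surely, for all large $d$, period $d$ does not end before time $C^d$. Since $C$ is arbitrary, the depth limit $\hat d_T$ at time $T$ is almost surely $o(\log T)$.

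For each state and action, consider the amount by which the sum in (2) exceeds its minimum. Up to a bounded error, $T\,\mathbb E\Delta_T$ is the expected total of these nonnegative amounts. Each phrase-ending action contributes at least a constant $c_P>0$ in conditional mean, and there are at least $T/(\hat d_T+1)-1$ such actions. Hence

$$(\log T)\,\mathbb E\Delta_T\ge c_P\,\mathbb E\Big[\frac{\log T}{\hat d_T+1}\Big]-o(1),$$

which tends to infinity by Fatou's lemma. ∎

## VII. Future Directions

We have determined the best convergence rate that a bound on the restart cost can guarantee. Three questions remain.

1) What is the exact constant when the order is restricted to $O(\log T)$? Example 1 gives the rate, but the kernels of Theorem 2 use their long memory to recognize contexts that have already been tested.

2) Does Theorem 1 hold, with the same constant, for a time-invariant kernel that depends continuously on the infinite past?

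3) Can a scheme that grows its tree one leaf at a time, as Algorithm 1 of [1] does, attain (1)? Such a scheme might also converge faster when the observations have low entropy.
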